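# Meaning Negotiation and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents who know the same infinite structure but privately assign its elements to their variables. They exchange literals, and must converge to a complete and true description of how their referents are related. They are helped either by naming games, which reveal whether two agents have the same object in mind, or by shared randomness. For a theory in a countable relational vocabulary, and for either kind of help, we prove that two agents can succeed in all its infinite models if and only if the theory is quantifier-free stable. Full stability suffices for any finite number of agents, whereas quantifier-free stability does not suffice for three agents with naming games. The strategies use the axiom of choice and need not be computable.

The main tool is a normal form. For every stable relation, on sets of any size, one can attach finite sets to the objects so that two objects are related exactly when their sets have an odd intersection. It follows that, for infinite $\mu$, a graph with a stable edge relation, at most $2^\mu$ vertices and chromatic number above $\mu$ has a clique of size $\mu^+$.

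## 1 Introduction

In Agostini's paradigm of meaning negotiation [Ago02], agents utter the literals of a common language, and each interprets the variables by an assignment that the other cannot see. They coordinate when, after finitely many false starts, they produce complete and mutually acceptable descriptions. Agostini contrasts this indirect access to meaning with the naming games of Steels [Ste96], where a hearer is told whether he has guessed what the speaker means. The comparison is left informal.

Mutually acceptable descriptions need not be true of the objects that the agents had in mind at the outset. We therefore ask a stricter question. *When can agents with hidden assignments find out how their referents are actually related?* We also ask how the direct feedback of naming games compares with conversation alone.

If there are only countably many possible referents, the agents can number them in advance. The question has content when meanings, like sets, functions or real magnitudes, are too numerous to have finite public names. We accordingly let each agent draw a countable lexicon from a commonly known universe of arbitrary size. The answer turns out to be Shelah's notion of stability [She90], that is, the absence of definable orderings. We prove the following in ZFC, for theories in a countable relational vocabulary.

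1. Two agents with naming games can negotiate their meanings in every infinite model of a theory if and only if it is quantifier-free stable. Exactly the same theories allow negotiation without feedback, by agents who share a random source (Theorem (11)).
2. If the theory is stable, any finite number of agents can negotiate by either means (Theorem (15)). For three agents with naming games, quantifier-free stability is not enough (Proposition (18)).
3. Every stable relation has the form "$x$ and $y$ share an odd number of features," where each object has finitely many features (Theorem (8)).

The third result drives the first. It also extends a theorem of Halevi, Kaplan and Shelah [HKS24] on infinite cliques from graphs of size $\mu^+$ to the optimal size $2^\mu$ (Corollary (10)). Our positive results are existence theorems. They give neither computable agents nor uniform bounds on the length of a negotiation.

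Section 2 describes the game informally and Section 3 defines it. Section 4 proves the normal form. Two agents are treated in Section 5, and larger groups in Section 6. Earlier work is discussed in Section 7, and open questions in Section 8.

## 2 A Game for Private Meanings

Two players, Ann and Ben, are shown a structure and agree on a convention. They are then separated. Ann is given a referent for each of $v_0,v_2,\dots$, and Ben for each of $v_1,v_3,\dots$. In every round each player utters a literal, which may mix the variables of both. They win if, from some round on, each of them lists all the true literals and no others.

In one version, every round includes a naming game. Each player secretly points at an object, and both learn whether the objects coincide. In the other version there is no feedback, but the players consult the same random source.

Suppose that the structure consists of the points and lines of $\mathbb C^2$, with incidence. Ann's $v_0$ is a point and Ben's $v_1$ is a line. In general neither can be communicated in finite time, and a naming game tests only one candidate out of continuum many. Yet the players can win. They can even settle any polynomial equation between private tuples of complex numbers in finitely many rounds, because the complex field is stable. If instead the structure is a sufficiently long well-ordering, no convention always wins.

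## 3 The Paradigm

**Notation.** $N$ is the set of natural numbers and $\mathfrak c=2^{\aleph_0}$. Put $\exp_0(\mu)=\mu$ and $\exp_{m+1}(\mu)=2^{\exp_m(\mu)}$, and let $\beth_\omega=\sup_m\exp_m(\aleph_0)$. The Erdős–Rado theorem [ER56] says that, for infinite $\mu$ and $m\ge1$, every coloring of the $m$-element subsets of $\exp_{m-1}(\mu)^+$ with $\mu$ colors has a homogeneous set of size $\mu^+$. In particular, a coloring of the $m$-element subsets of $\beth_\omega$ with $\mathfrak c$ colors has homogeneous sets of every size below $\beth_\omega$.

### 3.1 Universes and lexicons

Fix a countable relational vocabulary with equality $\doteq$, and a theory $T$ in it. A *literal* is an atomic formula or its negation. As in [Ago02], an *environment* for a structure, via an assignment onto its domain, is an infinite sequence whose range is the set of literals true under that assignment.

(1) DEFINITION: A *universe* of $T$ is an infinite model $\mathcal U$ of $T$, with domain $U$. A *lexicon* is a map $N\to U$. If agents $0,\dots,n-1$ have lexicons $g_0,\dots,g_{n-1}$, their *joint assignment* sends $v_{nk+i}$ to $g_i(k)$. Their *joint world* is the substructure of $\mathcal U$ on the range of this assignment.

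(2) DEFINITION: A *play* consists of an infinite sequence of literals for each agent. It *succeeds* for given lexicons if each sequence has a tail that is an environment for the joint world via the joint assignment. It is *flawless* if the whole sequences are such environments.

(3) REMARK: A play cannot succeed for two choices of lexicons that disagree on a literal. Indeed, of two tails of a sequence, one has its range included in the range of the other. If both ranges contain exactly one of $\beta,\neg\beta$ for every atomic $\beta$, they are equal.

### 3.2 Conventions

(4) DEFINITION: Let a universe and a number of agents be given. Moves are simultaneous.

1. A *plain convention* specifies each agent's next literal as a function of his lexicon and of the *record*, that is, the literals uttered so far.
2. A *random convention* is a family of plain conventions indexed by a probability space. For a fixed agent, lexicon and record, the next literal must be a measurable function of the sample point. The lexicons are fixed before the point is drawn.
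3. In a *naming convention* each agent also points privately at an element of $U$ in every round. The record now includes which agents pointed at the same element. Both the literal and the element are functions of the agent's lexicon and the record.

For two agents, a plain convention assigns to each lexicon an ability in the sense of [Ago02]. Give each agent, as his background world, the countable substructures of $\mathcal U$ that contain his referents. The joint world belongs to both classes, so success implies both m-coordination and ef-coordination as defined there.

### 3.3 Stability

(5) DEFINITION: A *matrix* is a map $r:X\times Y\to\{0,1\}$ with $X,Y$ nonempty. A *ladder* in $r$ consists of sequences $(x_i)_{i\in N}$, $(y_j)_{j\in N}$ such that, for some $e\in\{0,1\}$,
$$r(x_i,y_j)=e\ \text{ for } i<j,\qquad r(x_i,y_j)=1-e\ \text{ for } i>j .$$
A formula $\varphi(\bar x;\bar y)$ is *stable* in $T$ if its matrix of truth values is ladder-free in every model of $T$. The theory is *stable* if all formulas are stable, under all partitions of their free variables. It is *quantifier-free stable* if this holds for the atomic formulas.

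By compactness these are the usual notions.

### 3.4 Two examples

(6) *Example:* The literal $v_k\doteq v_k$ is always true, so an agent can use it to announce the number $k$. Hence every countable universe has a plain convention that is always flawless: the agents announce the numbers of their referents and state the literals as these become known.

If $|U|>\mathfrak c$, no plain convention always succeeds. There are only $\mathfrak c$ functions from records to literals, so the first agent behaves identically on two constant lexicons, with values $a\ne a'$. Against the constant lexicon $a$ the two plays coincide, although they should disagree on $v_0\doteq v_1$. Some further resource is therefore needed.

(7) *Example:* Let $U$ consist of the two-element subsets of an infinite set $M$, and let $R(a,b)$ mean $|a\cap b|=1$. The agents fix an injection of $M$ into $U$. Four naming games then compare the members of $a$ with those of $b$, and $R(a,b)$ holds just in case the number of matches is odd.

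## 4 The Structure of Stable Relations

We show that every stable relation can be put in the form of Example (7).

(8) THEOREM: Let $r:X\times Y\to\{0,1\}$ be ladder-free. Then there are finite sets $S(x)$, for $x\in X$, and $S'(y)$, for $y\in Y$, such that
$$r(x,y)\equiv|S(x)\cap S'(y)|\pmod 2\qquad\text{for all }x,y.$$

We call $(S,S')$ a *parity representation*, and the members of these sets *features*. The idea is to approximate $r$ by a transfinite chain of smaller matrices. Stability ensures that each row and each column is revised only finitely often along the chain. An object needs features only for the stages at which it is revised.

Some terminology comes first. Let $r$ be a matrix on $A\times B$. A *limit row* is a function $p:B\to\{0,1\}$ that agrees on each finite set with some row $r(a,\cdot)$. A *scheme over $A$* consists of a Boolean function $\tau$ and finitely many parameters $a_1,\dots,a_k\in A$. If $D$ is such a scheme and $q$ is a two-valued function defined on its parameters, put $D(q)=\tau(q(a_1),\dots,q(a_k))$. We say that $D$ *defines* $p$ if $p(b)=D(r(\cdot,b))$ for all $b\in B$. Limit columns, and their definitions by schemes over $B$, are introduced symmetrically.

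The next lemma is classical. Its first two parts are definability of types and Harrington's symmetry lemma, in a form that goes back to Grothendieck [Gro52, BY14].

(9) LEMMA: Let $r$ be ladder-free on $A\times B$.

a. Every limit row and every limit column has a definition. Hence there are at most $|A|+|B|+\aleph_0$ of them.

b. If $D$ defines the limit row $p$ and $D'$ defines the limit column $q$, then $D(q)=D'(p)$. This value, written $\bar r(p,q)$, is thus independent of the choice of $D$ and $D'$.

c. The matrix $\bar r$ is ladder-free.

*Proof:* (a) Suppose that the limit row $p$ has no definition. Given $a_0,\dots,a_{n-1}$, there are then $b_n,b'_n$ with $p(b_n)=1$, $p(b'_n)=0$, and $r(a_i,b_n)=r(a_i,b'_n)$ for all $i<n$. Choose $a_n$ whose row agrees with $p$ on all $b_j,b'_j$ with $j\le n$. By Ramsey's theorem we may pass to a subsequence on which $r(a_i,b_j)$ has a constant value $e$ for $i<j$. If $e=0$, then $(a_i),(b_j)$ is a ladder. If $e=1$, then $(a_i),(b'_j)$ is one. Columns are treated alike.

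(b) Choose $a_n$ and $b_n$ alternately. The row of $a_n$ is to agree with $p$ on the parameters of $D'$ and on $b_0,\dots,b_{n-1}$. The column of $b_n$ is to agree with $q$ on the parameters of $D$ and on $a_0,\dots,a_n$. For $i<j$ we get $r(a_i,b_j)=q(a_i)=D'(p)$. For $i>j$ we get $r(a_i,b_j)=p(b_j)=D(q)$. Since there is no ladder, the two values are equal.

(c) Suppose that $(p_i),(q_j)$ is a ladder in $\bar r$, with value $e$ for $i<j$. Let $p,q$ be the pointwise limits of these sequences along a nonprincipal ultrafilter. They are a limit row and a limit column. When one argument of $\bar r$ is fixed, its value depends on finitely many coordinates of the other. Hence $\bar r(p_i,q)=e$ for all $i$, and so $\bar r(p,q)=e$. Taking the limits in the other order gives $\bar r(p,q)=1-e$, a contradiction. ∎

*Proof of Theorem (8):* Take $X,Y$ disjoint and argue by induction on $\kappa=|X\cup Y|$.

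If $\kappa\le\aleph_0$, order $X\cup Y$ by a relation $\prec$ of type at most $\omega$, and put
$$S(x)=\{x\}\cup\{y\in Y: y\prec x,\ r(x,y)=1\},$$
$$S'(y)=\{y\}\cup\{x\in X: x\prec y,\ r(x,y)=1\}.$$
These sets are finite, and $|S(x)\cap S'(y)|=r(x,y)$.

Let $\kappa$ be uncountable. Choose a continuous increasing chain $(A_\alpha,B_\alpha)_{\alpha\le\kappa}$ of elementary substructures of the two-sorted structure $(X,Y,r)$, ending with $(X,Y)$, such that $|A_\alpha\cup B_\alpha|\le|\alpha|+\aleph_0$. Let $\bar r_\alpha$ be the matrix that Lemma (9) gives for the restriction of $r$ to $A_\alpha\times B_\alpha$. By elementarity, every row of $r$ restricts to a limit row on $B_\alpha$, and every column to a limit column on $A_\alpha$. So we may define, on all of $X\times Y$,
$$r_\alpha(x,y)=\bar r_\alpha\big(r(x,\cdot)|_{B_\alpha},\ r(\cdot,y)|_{A_\alpha}\big).$$
By Lemma (9)b:

$(*)$ If a scheme $D$ over $A_\alpha$ defines $r(x,\cdot)|_{B_\alpha}$, then $r_\alpha(x,y)=D(r(\cdot,y))$ for all $y\in Y$.

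In particular $r_\kappa=r$. For $\alpha<\kappa$, the matrix $\bar r_\alpha$ is ladder-free and has fewer than $\kappa$ rows and columns. By induction it has a parity representation, and therefore so does $r_\alpha$.

Let $\delta\le\kappa$ be a limit ordinal and let $x\in X$. A scheme over $A_\delta$ that defines $r(x,\cdot)|_{B_\delta}$ has its parameters in some $A_\gamma$ with $\gamma<\delta$. It then defines $r(x,\cdot)|_{B_\alpha}$ whenever $\gamma\le\alpha\le\delta$. By $(*)$:

$(**)$ $r_\alpha(x,\cdot)=r_\delta(x,\cdot)$ for all sufficiently large $\alpha<\delta$.

It follows that
$$J(x)=\{\alpha<\kappa: r_{\alpha+1}(x,\cdot)\ne r_\alpha(x,\cdot)\}$$
is finite. Otherwise the supremum of its first $\omega$ members would violate $(**)$. Symmetrically, the set $J'(y)$ of stages at which column $y$ changes is finite.

Work modulo 2, and put $d_\alpha=r_{\alpha+1}+r_\alpha$. Then $d_\alpha(x,y)=0$ unless $\alpha\in J(x)\cap J'(y)$. Transfinite induction, using $(**)$ at limits, gives $r_\delta=r_0+\sum_{\alpha<\delta}d_\alpha$ for all $\delta\le\kappa$. Hence
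$$r(x,y)=r_0(x,y)+\sum_{\alpha\in J(x)\cap J'(y)}d_\alpha(x,y).$$

The disjoint union of two parity representations represents the sum of their matrices. So each $d_\alpha$ has a representation $(S_\alpha,S'_\alpha)$. Take these, and a representation $(S_*,S'_*)$ of $r_0$, on pairwise disjoint sets of features. Put
$$S(x)=S_*(x)\cup\bigcup_{\alpha\in J(x)}S_\alpha(x),\qquad S'(y)=S'_*(y)\cup\bigcup_{\alpha\in J'(y)}S'_\alpha(y).$$
These sets are finite, and by the preceding equation they represent $r$. ∎

### 4.1 An application to graphs

(10) COROLLARY: Let $\mu$ be an infinite cardinal. Let $G$ be a graph with a ladder-free adjacency matrix and at most $2^\mu$ vertices. If its chromatic number exceeds $\mu$, then $G$ has a clique of size $\mu^+$.

For stable edge relations and graphs of size $\mu^+$, this is [HKS24, Prop. 3.10]. The bound $2^\mu$ is optimal. The shift graph on the pairs from $(2^\mu)^+$ has a stable edge relation, no triangles, and chromatic number above $\mu$ [HKS24, Fact 2.6, Lemma 2.10].

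*Proof:* Take a parity representation and identify its features with distinct functions $\mu\to\{0,1\}$. For each vertex $v$, list $S(v)\cup S'(v)$ without repetition as $v^1,\dots,v^m$. Choose a finite $u\subseteq\mu$ on which these functions have distinct restrictions. Label $v$ by $m$, $u$, the sequence of restrictions, and the two sets of indices that enumerate $S(v)$ and $S'(v)$. There are at most $\mu$ labels, so the vertices with some one label form a set $W$ of chromatic number above $\mu$.

For $v,w\in W$, the equation $v^k=w^l$ implies $k=l$. So adjacency in $W$ is determined by $Z(v,w)=\{k:v^k=w^k\}$. The edge relation on $W$ is thus a finite union of relations $E_Z=\{(v,w):Z(v,w)=Z\}$. Each such $Z$ is a proper subset of $\{1,\dots,m\}$, since $G$ has no loops.

A finite union of $\mu$-colorable graphs is $\mu$-colorable, so one of these $E_Z$ is not. Its edges join only vertices that agree on $Z$. Hence it is not $\mu$-colorable on some set $W'$ of vertices that all agree on $Z$.

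Let $K$ be a maximal $E_Z$-clique in $W'$. Every $v\in W'$ has $v^k=c^k$ for some $c\in K$ and some $k\notin Z$. Coloring $v$ by such a pair $(c,k)$ properly colors $E_Z$ on $W'$. Therefore $|K|>\mu$. ∎

## 5 Competence of Two Agents

(11) THEOREM: For two agents, the following are equivalent.

a. $T$ is quantifier-free stable.

b. Every universe of $T$ has a naming convention that is flawless for all lexicons.

c. Every universe of $T$ has a naming convention that succeeds for all lexicons.

d. For every universe of $T$ and every $\varepsilon>0$ there is a random convention that, for each pair of lexicons, succeeds with probability 1 and is flawless with probability at least $1-\varepsilon$.

e. For every universe of $T$ there are $\delta>0$ and a random convention that, for each pair of lexicons, succeeds with probability at least $\delta$.

We first reduce negotiation to the settling of single formulas. The reduction works for any number $n$ of agents.

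(12) DEFINITION: An *inquiry* for a formula is a procedure in which, at each step, every agent announces a number and points at an element. He does so as a function of his lexicon and of the earlier announcements and coincidences. These public data also determine when the procedure halts, and with what verdict. For all lexicons it must halt with the truth value of the formula under the joint assignment.

(13) LEMMA: Suppose that every atomic formula has an inquiry for $n$ agents in $\mathcal U$. Then $\mathcal U$ has conventions for $n$ agents with the properties in (11)b and (11)d.

*Proof:* List the atomic formulas as $\beta_0,\beta_1,\dots$, each infinitely often. Partition the rounds into infinite sets $R_0,R_1,\dots$. *Task $t$* occupies the rounds in $R_t$ and consults only their record. In it the agents run the inquiry for $\beta_t$, announcing $k$ by the literal $v_k\doteq v_k$. When the inquiry halts, they utter $\beta_t$ or $\neg\beta_t$ once, according to the verdict, and $v_0\doteq v_0$ thereafter. This naming convention is flawless.

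For the random convention we use the standard public-coin test for equality [KN97]. Choose positive integers $K_m$ with $\sum_m n^2/K_m\le\varepsilon$. Let the variables $\pi_m(a)$, for $m\in N$ and $a\in U$, be independent, with $\pi_m(a)$ uniform on $\{1,\dots,K_m\}$. Instead of pointing at $a$ in round $m$, an agent codes $\pi_m(a)$ into his announcement. Equal values count as a coincidence. We extend the inquiries arbitrarily to records that cannot arise with correct feedback. Given the lexicon and the record, a move depends on at most one random variable, so it is measurable.

Fix the lexicons and consider the play of the naming convention. Call round $m$ *unlucky* if $\pi_m$ takes the same value on two distinct elements pointed at in round $m$ of that play. This has probability at most $n^2/K_m$. A task with no unlucky round is simulated correctly, by induction on its steps. So with probability at least $1-\varepsilon$ the random play is flawless.

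By the Borel–Cantelli lemma, almost surely only finitely many tasks contain an unlucky round. Each of them makes an agent utter at most one false literal. The remaining tasks produce every true literal infinitely often. Hence the play succeeds. ∎

For the converse we shall use the fact that the probability of a finite conversation is an inner product of two vectors, one for each agent. Inner products cannot detect the order of a homogeneous sequence.

*Proof of Theorem (11):* The implications b ⇒ c and d ⇒ e are immediate.

*a ⇒ b and d.* Let $\beta(\bar x;\bar y)$ be atomic, with its variables divided according to their owners. By Theorem (8), its matrix in $\mathcal U$ has a parity representation. At most $|U|$ features occur, so we may take them to be elements of $U$. Agents with referents $\bar a$ and $\bar b$ announce the sizes of $S(\bar a)$ and $S'(\bar b)$. They then compare every member of the first set with every member of the second. The parity of the number of matches is the verdict. Lemma (13) now applies.

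*c ⇒ e.* Simulate round $m$ of the naming convention by two rounds. In the first, the agents utter their literals. In the second, they announce the values of $\pi_m$ on the elements they would have pointed at, taking $\varepsilon=1/2$. With probability at least $1/2$ no round is unlucky. The resulting play is then the original one with true literals inserted, so it succeeds.

*e ⇒ a.* Suppose that a fails. By compactness there are a literal $\varphi(\bar x;\bar y)$, a universe $\mathcal U$ of $T$, and tuples $\bar a_\xi,\bar b_\xi$ for $\xi<\beth_\omega$, such that $\varphi(\bar a_\xi,\bar b_\eta)$ is true for $\xi<\eta$ and false for $\xi>\eta$. Fix any random convention for $\mathcal U$ and any $k\ge1$. We find lexicons for which it succeeds with probability at most $2^{-k}$.

For $s,t\in(\beth_\omega)^k$, choose a lexicon $g_s$ beginning with $\bar a_{s_1}\cdots\bar a_{s_k}$ and a lexicon $h_t$ beginning with $\bar b_{t_1}\cdots\bar b_{t_k}$. There are $k$ fixed literals that express $\varphi(\bar a_{s_l},\bar b_{t_l})$, for $l\le k$, under the joint assignment.

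Let $P_{s,t}$ be the distribution of the play for $g_s,h_t$. It is determined by the probabilities $P_{s,t}(\sigma)$ of the finite records $\sigma$, so there are at most $\mathfrak c$ such distributions. Let $E(s,\sigma)$ be the event that the first agent, holding $g_s$, answers each proper initial segment of $\sigma$ as $\sigma$ prescribes. Define $F(t,\sigma)$ likewise for the second agent. Then
$$P_{s,t}(\sigma)=\langle 1_{E(s,\sigma)},1_{F(t,\sigma)}\rangle,$$
the inner product being that of $L^2$ of the probability space.

Consider ordinals $\xi_1<\eta_1<\dots<\xi_k<\eta_k$ and $e\in\{0,1\}^k$. Let $(s_l,t_l)$ be $(\xi_l,\eta_l)$ if $e_l=1$, and $(\eta_l,\xi_l)$ otherwise. Color the $2k$-element set by the list of the $2^k$ resulting distributions $P_{s,t}$. The Erdős–Rado theorem gives an uncountable homogeneous set. Inside it choose blocks $H_1<\dots<H_k$ of order type $\omega$. When $s_l,t_l$ are distinct members of $H_l$ for each $l$, the distribution $P_{s,t}$ depends only on the pattern $e$ of the comparisons $s_l<t_l$. Call it $P_e$.

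We claim that all the $P_e$ are equal. It suffices to treat $e,e'$ that differ only at $l$, with $e_l=1$. Fix the other coordinates of $s,t$ in accordance with $e$. Let $s_l$ be the $i$th member of $H_l$, and $t_l$ the $j$th. For fixed $\sigma$ we obtain bounded sequences $(u_i),(w_j)$ in $L^2$ with
$$\langle u_i,w_j\rangle=P_e(\sigma)\ \text{ for } i<j,\qquad \langle u_i,w_j\rangle=P_{e'}(\sigma)\ \text{ for } i>j .$$
Pass to subsequences that converge weakly, to $u$ and $w$. Both iterated limits of $\langle u_i,w_j\rangle$ equal $\langle u,w\rangle$. So $P_e(\sigma)=P_{e'}(\sigma)$, which proves the claim.

We now have $2^k$ pairs of lexicons with the same distribution of plays, any two of which disagree on a literal. Their sets of successful plays are Borel, and are disjoint by Remark (3). One of these sets has probability at most $2^{-k}$. As $k$ was arbitrary, e fails. ∎

In universes of size at most $\mathfrak c$, agents with neither resource can still be eventually right about each separate literal.

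(14) COROLLARY: Let $T$ be quantifier-free stable, and let $\mathcal U$ be a universe of $T$ with $|U|\le\mathfrak c$. There is a plain convention for two agents under which, for all lexicons, each agent utters a literal infinitely often if and only if it is true.

*Proof:* Identify the features with distinct infinite binary sequences, and arrange tasks as in Lemma (13). In task $t$ the agents announce the first $t$ bits of each of their features for $\beta_t$. The verdict is the parity of the number of matching pairs. For a fixed formula and fixed lexicons only finitely many features are involved, so the verdict is right for all large $t$. ∎

## 6 Many Agents

A literal may contain the variables of three or more agents. Theorem (11) does not reach this case, since nobody knows the lexicons of two agents.

(15) THEOREM: Let $T$ be stable, let $\mathcal U$ be a universe of $T$, and let $n\ge2$. Then every formula has an inquiry for $n$ agents in $\mathcal U$. Hence $\mathcal U$ has conventions for $n$ agents with the properties in (11)b and (11)d.

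The plan is as follows. Well-order $U$. The owner of the largest referent can rephrase the question in terms of smaller elements, and repeating this eventually answers it. The difficulty is that the agents cannot tell whose referent is largest. So they try all orders of rephrasing, and use naming games to recognize a sound one.

### 6.1 Eliminating a referent

Fix a well-ordering $<$ of $U$, and write $U_{<a}$ for the set of predecessors of $a$. Work in a sufficiently saturated and strongly homogeneous $\mathfrak C\succ\mathcal U$. A *global* type is a complete type over $\mathfrak C$. We use three standard facts about stable theories ([Pil96, Ch. 1], [TZ12, Ch. 8]).

- (S1) For each global type $p(x)$ and formula $\varphi(x,\bar y)$ there is a formula $(d_px)\varphi$, with parameters, that holds of $\bar b$ just in case $\varphi(x,\bar b)\in p$.
- (S2) For global types $p(x),q(y)$ and a formula $\varphi(x,y)$ with parameters, $(d_px)(d_qy)\varphi$ is equivalent to $(d_qy)(d_px)\varphi$.
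- (S3) A complete type over a small set $B$ has global nonforking extensions, and $\mathrm{Aut}(\mathfrak C/B)$ permutes them transitively. For each finite set $\Delta$ of formulas $\varphi(x;\bar y)$, they have only finitely many restrictions to the instances of $\Delta$.

A *quantity over $B$* is a finite rational linear combination of the truth values of formulas with parameters in $B$. For a quantity $f(x,\bar y)$, let $p^xf$ result from applying $(d_px)$ to each of its formulas.

For $a\in U$, let $\mathcal N_a$ be the set of global nonforking extensions of $\mathrm{tp}(a/U_{<a})$. Take a finite $\Delta$ of which all formulas in $f$ are instances. Let $E_a^xf$ be the average of $p^xf$, where $p$ runs over representatives of the $\Delta$-restrictions of $\mathcal N_a$. If $\Delta$ is enlarged, then by transitivity all restrictions split into equally many, and the average is unchanged. Thus $(E_a^xf)(\bar b)$ depends only on the function $f(\cdot,\bar b)$, and does so linearly.

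(16) LEMMA: Let $a,b\in U$.

a. If $f(x,\bar y)$ is a quantity over $\emptyset$, then $E_a^xf$ is a quantity over $U_{<a}$.

b. If $f(x)$ is a quantity over $U_{<a}$, then $E_a^xf=f(a)$.

c. $E_a^xE_b^yf=E_b^yE_a^xf$ for every quantity $f(x,y)$ with parameters.

*Proof:* (a) The function $E_a^xf$ has finitely many level sets. They are definable by (S1), and invariant under $\mathrm{Aut}(\mathfrak C/U_{<a})$. So they are definable over $U_{<a}$.

(b) Every member of $\mathcal N_a$ extends $\mathrm{tp}(a/U_{<a})$.

(c) By (S3) there are only finitely many functions $p^xf$ with $p\in\mathcal N_a$, and $q^yf$ with $q\in\mathcal N_b$. Choose $\Delta$ large enough for all of them, and for $f$ in either variable. The two sides are then the averages of $p^xq^yf$ and of $q^yp^xf$ over the same finite set of pairs $(p,q)$. Apply (S2). ∎

A *position* is a pair $s=(f,\bar a)$, where $f$ is a quantity over $\emptyset$ and $\bar a$ assigns distinct elements of $U$ to its variables. These elements are the *entries* of $s$, and $\mathrm{val}(s)=f(\bar a)$.

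For each $a$ and each quantity $f(x,\bar y)$ over $\emptyset$, fix by Lemma (16)a a quantity $f'$ over $\emptyset$ and a tuple $\bar c$ from $U_{<a}$ with $E_a^xf=f'(\bar c,\bar y)$. *Eliminating* the entry $a$ from $s=(f,a\bar b)$ yields the position $s_a$ obtained from $(f',\bar c\bar b)$ by merging variables with equal entries, according to a fixed rule. Any entry may be eliminated. We say that the step *introduces* the members of $\bar c$, whether or not they were already entries.

Let $\mathcal T(s)$ be the tree of all sequences of eliminations from $s$. A step removes one entry and adds only smaller ones. So the set of entries decreases in the well-ordering that compares finite subsets of $U$ by the largest element of their symmetric difference. The tree is finitely branching, and hence finite by König's lemma.

Call an entry of $s$ *free* if no step of $\mathcal T(s)$ introduces it. The largest entry is always free.

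(17) LEMMA: If $a$ is a free entry of $s$, then $\mathrm{val}(s_a)=\mathrm{val}(s)$.

*Proof:* We use induction on the height of $\mathcal T(s)$. If $a$ is the largest entry, the claim is Lemma (16)b.

Otherwise write $s=(f,ab\bar d)$, with $b$ the largest entry. By the first case, $\mathrm{val}(s)=\mathrm{val}(s_b)$. Eliminating $b$ does not introduce $a$, so the variable of $a$ is merged with no other. Also $a$ is free in $s_b$. By the induction hypothesis and Lemma (16)c,
$$\mathrm{val}(s)=\mathrm{val}((s_b)_a)=E_a^xE_b^yf(x,y,\bar d)=E_b^yE_a^xf(x,y,\bar d).$$
Now $E_a^xf(x,y,\bar d)$ is a quantity in $y$ with parameters from $U_{<a}$ and $\bar d$, all of which lie below $b$. By Lemma (16)b the last expression equals $E_a^xf(x,b,\bar d)$, which is $\mathrm{val}(s_a)$. ∎

*Proof of Theorem (15):* The agents represent elements by public tokens. Each token has an owner, who knows the element it stands for. Every new token is compared with all earlier ones, by a naming game if their owners differ and by an announcement otherwise.

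Given a formula, the agents create tokens for the referents of its free variables and merge the equal ones. This yields a position $s$ whose value is the required truth value. They then build $\mathcal T(s)$ in a fixed order. To eliminate an entry, the owner of its earliest token announces a code for $f'$ and creates tokens for $\bar c$. There are only countably many quantities over $\emptyset$, so such codes exist.

After finitely many steps the whole tree, its quantities, and all equalities between its tokens are public. The agents therefore know which entries are free at each node. Starting from $s$, they repeatedly eliminate the first free entry, until they reach a position with no entries. Its value is a combination of truth values of sentences in $\mathcal U$, which they know. By Lemma (17) it equals $\mathrm{val}(s)$. This is an inquiry, and Lemma (13) supplies the conventions. ∎

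### 6.2 Three agents are not like two

(18) PROPOSITION: Some quantifier-free stable theory has a universe in which no naming convention for three agents succeeds for all lexicons.

*Proof:* Let $\lambda=\beth_\omega$. The universe has distinct elements $a_{ij}$, $b_{Ki}$, $c_{Kj}$, for $i,j<\lambda$ and $K\subseteq\lambda\times\lambda$. Its only relation $R$ consists of the triples $(a_{ij},b_{Ki},c_{Kj})$ with $(i,j)\in K$.

The coordinates of a triple in $R$ are distinct, and any two determine the third. This remains true in every model of the theory of this structure. So the matrix of an atomic formula with variables on both sides has at most one 1 in each row, or at most one in each column. Hence the theory is quantifier-free stable.

Fix a naming convention. The three agents will hold constant lexicons with values $a_{ij}$, $b_{Ki}$ and $c_{Kj}$. Let $\alpha_\sigma(i,j)$ be the element at which the first agent points on record $\sigma$. Color each triple $i<j<l$ by the following data, for all $\sigma$:

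- the literal uttered on $\sigma$ by the holder of $a_{ij}$;
- whether $\alpha_\sigma(i,j)=\alpha_\sigma(i,l)$;
- whether $\alpha_\sigma(i,l)=\alpha_\sigma(j,l)$.

There are at most $\mathfrak c$ colors. Let $\theta=(2^{\mathfrak c})^+$, and take a homogeneous set of order type $\theta+\theta$. Enumerate its two halves as $(i_\xi)_{\xi<\theta}$ and $(j_\eta)_{\eta<\theta}$. The first agent's literal on $\sigma$ is the same for all $a_{i_\xi j_\eta}$. Moreover:

$(\dagger)$ If $\alpha_\sigma(i_\xi,j_\eta)$ takes the same value for one $\xi$ and two values of $\eta$, then it does not depend on $\eta$. The same holds with $\xi$ and $\eta$ exchanged.

Now put $K=\{(i_\xi,j_\eta):\xi<\eta\}$. Let $O(\xi,\eta)$ send each record to the three literals and the coincidences produced on it by the holders of $a_{i_\xi j_\eta}$, $b_{Ki_\xi}$ and $c_{Kj_\eta}$. By the Erdős–Rado theorem there is an increasing sequence of indices, which we rename $0,1,2,\dots$, on which $O(\xi,\eta)$ has one value $O_<$ for $\xi<\eta$ and one value $O_>$ for $\xi>\eta$.

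We check that $O_<$ and $O_>$ agree on every record $\sigma$. The first agent's literal is constant, and each of the other two literals depends on only one index. So the literals agree. Let $\beta(\xi)$ and $\gamma(\eta)$ be the elements at which the second and third agents point on $\sigma$.

Suppose that the first two agents point at the same element in one of $O_<,O_>$. Then $\alpha_\sigma(i_2,j_\eta)=\beta(2)$ for $\eta=3,4$ or for $\eta=0,1$. By $(\dagger)$ this holds for all $\eta$, so they coincide in both. The first and third agents are treated symmetrically. If the last two agents coincide in $O_<$, then $\beta(2)=\gamma(3)=\beta(0)=\gamma(1)$, so they coincide in $O_>$. The converse is symmetric.

Thus $O_<=O_>$, and the index pairs $(0,1)$ and $(1,0)$ give the same play. But $R(v_0,v_1,v_2)$ is true for the first pair and false for the second. By Remark (3) the play fails for one of them. ∎

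## 7 Related Work

Coordination in the limit was studied by Montagna and Osherson [MO99], and first-order environments are treated at length in [MO98]. From [Ago02] we take the exchange of literals, the hidden assignments, and convergence after finitely many errors. The common universe, the requirement of truth under the joint assignment, and the two resources are our additions. Of the naming games of [Ste96] we keep only the feedback.

The closest model-theoretic result is due to Cohen and Shelah [CS16]. They characterize stable theories by representations in sets with unary functions and predicates. Each element receives an infinite family of associated elements, and the whole pattern of these families determines the complete type of a tuple. Section 6 borrows their idea of describing an element by parameters that precede it; see also [HKS24, Lemma 3.1]. Negotiation needs more, namely that a finite part of the pattern should recognizably settle each formula. Theorems (8) and (15) provide this. Theorem (8) also assumes nothing about the theory beyond the one relation.

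The chain of matrices in Section 4 is modeled on the projectional resolutions of Amir and Lindenstrauss [AL68]. For graphs without four-cycles, such as point–line incidence, Theorem (8) already follows from the theorem of Erdős and Hajnal [EH66] that these graphs have countable coloring number. The labeling by finite restrictions in Corollary (10) is a familiar device. It is used in [HKS24, Prop. 3.2] to find arbitrarily large finite cliques when the theory of the graph is simple.

In finite communication complexity, stability is necessary for constant randomized cost [HWZ22] but not sufficient [HHH22]. Theorem (11) shows that it becomes the exact condition when the cost need only be finite for each input, over domains of all sizes. Leach [Lea26] studies well-founded protocols with numerical messages on infinite inputs, and observes that they cannot decide equality. Our inquiries take equality as their one additional primitive.

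## 8 Summary and Future Work

Two agents, helped by naming games or by shared randomness, can negotiate their private meanings in all infinite models of a countable relational theory exactly when it is quantifier-free stable. Adding a predicate for every formula gives a statement about full first-order descriptions. If the theory is stable, any finite group can negotiate them. If it is unstable, then in some model already two agents cannot.

Two questions remain. The first is to characterize the theories in which three agents can negotiate literals. For naming games, the condition follows from stability and does not follow from quantifier-free stability. The second concerns effectiveness. Our features come from a well-ordering of the universe, and we do not know which stable Borel relations have Borel parity representations.
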